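# Exact Cumulative Guarantees for the Good-Turing Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$th occupancy probability (OP) is the mass of the symbols seen exactly $k$ times in $n$ independent draws. Known worst-case guarantees for its estimation allow the underlying distribution to change with $n$. We ask how far they can be improved when a single distribution generates the whole sequence, and study the mean squared error summed over sample sizes. For every $k\ge1$ and every distribution, this infinite sum is at most $2+1/k$ for the Good-Turing (GT) estimator. We prove that no estimator has a smaller worst-case sum, so GT is exactly minimax for this criterion. For fixed $k\ge1$ and an alphabet of size $m\to\infty$, the minimax value is $2+1/k-(1+o(1))/(k^2\log m)$, and GT attains both terms. When all OPs are estimated simultaneously over an unbounded alphabet, the minimax sum over the first $T$ sample sizes is $(5/4+o(1))\log T$. It is attained by a hybrid of GT and maximum likelihood that switches between them in a Laguerre frequency domain.

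**Keywords:** Good-Turing Estimator, Occupancy Probability, Minimax Lower Bounds, Cumulative Risk, Missing Mass

## 1. Introduction

Let $X_1,X_2,\dots$ be independent draws from an unknown distribution $p$ on a countable alphabet. After $n$ draws, the $k$th occupancy probability is the chance that the next symbol has already appeared exactly $k$ times. Its standard estimator is due to Good and Turing (Good, 1953). Painsky (2022) bounded the worst-case mean squared error (MSE) of this estimator by $g(k)/n+o(1/n)$ for fixed $k\ge1$, with an explicit $g(k)$. He also treated bounded alphabets, a hybrid of GT and maximum likelihood (ML), and the simultaneous estimation of several OPs.

The order $1/n$ cannot be improved at a prescribed sample size. However, the distributions responsible for it have many probabilities of order $1/n$, and so they change with $n$. When data accumulate, the distribution stays fixed. A natural measure of convergence is then the area under the MSE curve, which we call the *cumulative risk*. Summing the known upper bounds gives a divergent series. The known lower bounds cannot be summed, because each concerns different distributions.

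In this work we determine the minimax cumulative risk. Our contributions are the following.

- For every $k\ge1$, the cumulative risk of GT satisfies an exact identity and is at most $2+1/k$ (Theorem 1).
- No estimator improves this constant over an unbounded alphabet. For fixed $k\ge1$, GT is also optimal to second order as the alphabet size grows (Theorem 7).
- For all OPs together and an unbounded alphabet, the minimax cumulative risk up to sample size $T$ is $(5/4+o(1))\log T$. The constant is $1/4$ for $k=0$ alone, and $1$ for all $k\ge1$ together (Theorem 8).

The main difficulty is to construct one prior that is unfavorable at a wide range of sample sizes at once. We use a randomly perturbed Zipf law.

Section 2 reviews earlier results and Section 3 defines the problem. Sections 4 and 5 give upper bounds for GT and for a hybrid estimator. Sections 6 and 7 give the matching lower bounds, and Section 8 concludes. The longer proofs are in the appendices.

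## 2. Previous Work

Let $N_u$ be the number of appearances of the symbol $u$ in $X^n=(X_1,\dots,X_n)$. The frequencies of frequencies and the OPs are
$$\Phi_k=\sum_u\mathbb 1(N_u=k),\qquad M_k=\sum_u p(u)\mathbb 1(N_u=k).$$
The quantity $M_0$ is the *missing mass*. The GT and ML estimators are
$$\hat M_k^{GT}=\frac{(k+1)\Phi_{k+1}}n,\qquad \hat M_k^{ML}=\frac{k\Phi_k}n,$$
with $\hat M_0^{ML}=0$.

McAllester and Schapire (2000) proved high-probability bounds for GT. Drukh and Mansour (2005) sharpened them and switched to ML for large $k$. Painsky (2022) obtained a worst-case MSE of $O(\sqrt k/n)$ for GT when $1\le k<n/2$, and $O(n^{-4/5})$ for a hybrid, uniformly in $k$. Acharya et al. (2013) improved on such hybrids, in $\ell_1$ distance and relative entropy, by combining many neighboring $\Phi_j$. They also applied this to sequential prediction under logarithmic loss.

The minimax MSE at a single sample size is now well understood. Yi and You (2026a) showed that for $1\le k\le n/2$ it has order
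$$\frac1{n\sqrt k}+\min\left\{\frac{\sqrt k}n,\ \frac{(1+\log_+(n/k^{3/2}))^{3/2}}{nk}\right\},\tag{1}$$
and they also gave first-order results for fixed $k$. For the missing mass, following Rajaraman et al. (2017) and Acharya et al. (2018), Yi and You (2026b) showed that the minimax MSE is asymptotic to $0.608\ldots/n$ and that GT attains it. These are the closest results to ours. Summing (1) over $n\le T$ gives order $\log T$ for fixed $k$, and order $\sqrt T$ if we also sum over $k$. We show that the minimax cumulative risks have orders $1$ and $\log T$, and we find the constants.

Several of our tools have precedents. The distinction between worst-case and single-distribution rates is familiar in learning theory (Antos and Lugosi, 1998). The Poisson embedding of the occupancy scheme appears in Karlin (1967), and normalized Poisson processes as random distributions in Kingman (1975). Zhang (2005) proved the asymptotic efficiency of GT-type estimators under a fixed mixing law. Yi and You (2026a) filter the difference between GT and ML, and apply the van Trees inequality (Gill and Levit, 1995) to a conditional mean of the target. We use both ideas. Laguerre perturbations were used for Poisson empirical Bayes lower bounds by Polyanskiy and Wu (2021).

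## 3. Problem Statement

An estimator $\hat M$ assigns estimates $\hat M_k(X^n)$ to every sample, of every size $n\ge1$. Its risk at size $n$ is
$$R_n(\hat M_k,p)=\mathbb E\big(\hat M_k(X^n)-M_k(X^n)\big)^2.$$
For a set of indices $\mathcal K$, a horizon $T\le\infty$ and a class of distributions $\mathcal P$, define
$$\mathcal R_T(\hat M,p,\mathcal K)=\sum_{n=1}^T\sum_{k\in\mathcal K}R_n(\hat M_k,p),\qquad \mathcal R_T^*(\mathcal P,\mathcal K)=\inf_{\hat M}\sup_{p\in\mathcal P}\mathcal R_T(\hat M,p,\mathcal K).$$
The infimum includes estimators that depend on $T$ and $\mathcal P$. We write $\Delta$ for all distributions on a countably infinite alphabet, and $\Delta_m$ for those supported in $\{1,\dots,m\}$.

The vector $M(X^n)$ is the conditional law of the number of earlier appearances of $X_{n+1}$. Thus, when $\mathcal K$ contains all indices, $\mathcal R_T$ is the expected Brier regret against a forecaster who knows $p$.

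We often let the observations arrive at the jumps of an independent Poisson process $N(t)$. If its rate is one, the counts at time $t$ are independent Poisson variables with means $\lambda_u=tp(u)$. Put $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. For $j\ge0$, $j\ge1$ and $j\ge2$ respectively,
$$\int_0^\infty\pi_j\,d\lambda=1,\qquad\int_0^\infty\pi_j\frac{d\lambda}\lambda=\frac1j,\qquad\int_0^\infty\pi_j\frac{d\lambda}{\lambda^2}=\frac1{j(j-1)}.\tag{2}$$
Throughout, logarithms are natural and $S=\log T$. The letters $C,c$ denote positive constants whose values may change, and $\|\cdot\|$ is the $\ell^2$ or $L^2$ norm.

## 4. The Cumulative MSE of the Good-Turing Estimator

### 4.1 Fixed k Analysis

Let $k\ge1$. At time $t$, consider the error $D_t=(k+1)\Phi_{k+1}/t-M_k$. It is a sum of independent terms, one for each symbol. These terms are centered, since $(k+1)\pi_{k+1}(\lambda)=\lambda\pi_k(\lambda)$. Hence
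$$\mathbb ED_t^2=\sum_up(u)^2\psi_k(tp(u)),\qquad \psi_k(\lambda)=\frac{(k+1)^2\pi_{k+1}(\lambda)}{\lambda^2}+\pi_k(\lambda).\tag{3}$$
By (2), $\int_0^\infty\psi_k=2+1/k$. Therefore $\int_0^\infty\mathbb ED_t^2\,dt=2+1/k$ for every $p$.

We now compute the same integral by conditioning on $N(t)=n$. For $n\ge2$ and a given $X^n$, (2) yields
$$\int_0^\infty\pi_n(t)\Big(\frac nt\hat M_k^{GT}-M_k\Big)^2dt=(\hat M_k^{GT}-M_k)^2+\frac{(\hat M_k^{GT})^2}{n-1}.$$
For $n=1$ the estimate is zero and the integral is $M_k^2$. For $n=0$ there is no error. Summing over $n$ proves the following identity.

**Theorem 1** *For every $k\ge1$ and every $p\in\Delta$,*
$$\sum_{n=1}^\infty R_n(\hat M_k^{GT},p)=2+\frac1k-\sum_{n=2}^\infty\frac{\mathbb E\big[\hat M_k^{GT}(X^n)^2\big]}{n-1}.\tag{4}$$

In particular, for any $\varepsilon>0$, the sample sizes at which $R_n(\hat M_k^{GT},p)\ge\varepsilon/n$ satisfy $\sum1/n\le3/\varepsilon$. A single distribution can exhibit the worst-case order only on a set of bounded logarithmic length.

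### 4.2 Bounded Alphabet Size Analysis

Let $p\in\Delta_m$ and put
$$b_i=\mathbb E\hat M_k^{GT}(X^{i+1})=\sum_up(u)\,\mathrm{Bin}(k;i,p(u)).$$
Let $\tau_u$ be the index of the $k$th appearance of $u$. Then $\mathrm{Bin}(k;i,p(u))/i=\mathrm P(\tau_u=i)/k$ and $\mathbb E\tau_u=k/p(u)$. For every integer $H\ge1$, Markov's inequality gives
$$\sum_{i=1}^H\frac{b_i}i=\frac1k\sum_up(u)\mathrm P(\tau_u\le H)\ge\frac1k\Big(1-\frac{km}H\Big).$$
By the Jensen and Cauchy-Schwarz inequalities, the sum subtracted in (4) is at least
$$\sum_{i\le H}\frac{b_i^2}i\ge\frac{(\sum_{i\le H}b_i/i)^2}{1+\log H}.$$
Choosing $H=\lceil m\log m\rceil$ gives the next bound.

**Corollary 2** *For fixed $k\ge1$ and $m\to\infty$,*
$$\sup_{p\in\Delta_m}\sum_{n=1}^\infty R_n(\hat M_k^{GT},p)\le2+\frac1k-\frac{1-o(1)}{k^2\log m}.$$

### 4.3 Missing Mass Analysis

For $k=0$ and $n\ge2$, write $s_{uv}=p(u)+p(v)$. Expanding the square, as in Rajaraman et al. (2017), gives
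$$\begin{aligned}R_n(\hat M_0^{GT},p)={}&\frac1n\sum_up(u)(1-p(u))^{n-1}+\sum_up(u)^2(1-p(u))^n\\&+\sum_{u\ne v}p(u)p(v)(1-s_{uv})^{n-2}\Big(s_{uv}^2-\frac1n\Big).\end{aligned}$$
The terms without a factor $1/n$ are geometric in $n$ and have total at most $2$. For the others we use
$$\sum_{n=2}^T\frac{(1-x)^{n-i}}n=\min\{S,\log(1/x)\}+O(1),$$
which holds uniformly in $0<x\le1$ for $i=1,2$.

Let $Z=\min\{S,\log(1/p(X_1))\}$ and let $Z'$ be an independent copy. The sum $s_{uv}$ is within a factor of two of $\max\{p(u),p(v)\}$. The omitted diagonal $u=v$ contributes at most $\sum_up(u)^2\log(1/p(u))\le1$. The cumulative risk is therefore $\mathbb EZ-\mathbb E\min\{Z,Z'\}+O(1)$, which we rewrite as follows.

**Proposition 3** *Uniformly in $p\in\Delta$ and $2\le T<\infty$,*
$$\sum_{n=1}^TR_n(\hat M_0^{GT},p)=\int_0^S\mathrm P(Z>x)\mathrm P(Z\le x)\,dx+O(1)\le\frac14\log T+O(1).$$

## 5. The Spectral Hybrid Estimator

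GT cannot be used for all $k$ at once. For a point mass, its error on $M_n$ equals one at every $n$. We combine it with ML after a change of basis.

Let $L_j$ be the Laguerre polynomials and $J_0$ the Bessel function. Put
$$\ell_j(y)=e^{-y/2}L_j(y),\qquad d_k=\ell_{k+1}-\ell_k,\qquad J(x)=J_0(2\sqrt x).$$
We use the following classical facts (Szegő, 1975, Chapter 5 and Section 7.21). The $\ell_j$ form an orthonormal basis of $L^2(0,\infty)$, with $|\ell_j|\le1$, and $L_j'=-\sum_{i<j}L_i$. They satisfy
$$\mathcal L\ell_j=j\ell_j,\qquad\text{where }\mathcal Lf=-(yf')'+(y/4-1/2)f,\tag{5}$$
and
$$\sum_j\pi_j(\lambda)L_j(y)=J(\lambda y),\qquad\int_0^\infty\pi_j(\lambda)J(\lambda y)\,d\lambda=e^{-y}L_j(y).\tag{6}$$
The function $J$ and all its derivatives are bounded by one on $[0,\infty)$. We also need the next proposition, which is proved in Appendix A.

**Proposition 4** *For all $y,Y\ge0$ and $k\ge0$, with an absolute constant $C$,*
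$$\sum_{j\ge0}d_j(y)^2=1-e^{-y},\qquad\int_0^Yd_k^2\le C\min\Big\{1,\Big(\frac Y{k+1}\Big)^{3/2}\Big\}.$$

Identify a vector $(x_k)_{k\ge0}$ with the function $\sum_kx_k\ell_k(y)$, and call $y$ the frequency. Let $P_t$ be multiplication by the indicator of
$$\Omega_t=\{y\ge0:e^y\le t(1+y)^4\}.$$
We use GT on $\Omega_t$ and ML at the remaining frequencies:
$$\tilde M(X^n,t)=\frac nt\Big(P_t\hat M^{GT}+(I-P_t)\hat M^{ML}\Big).$$
Let $\Pi$ delete coordinate zero and then project onto the closed convex set of nonnegative vectors with sum at most one. The *spectral hybrid* is
$$\hat M_0^{sp}=\hat M_0^{GT},\qquad(\hat M_k^{sp})_{k\ge1}=\int_0^\infty\pi_n(t)\,\Pi\tilde M(X^n,t)\,dt.\tag{7}$$
It depends neither on the horizon nor on the alphabet size.

**Theorem 5** *Uniformly in $p\in\Delta$, as $T\to\infty$,*
$$\mathcal R_T(\hat M^{sp},p,\{1,2,\dots\})\le\log T+O(\sqrt{\log T}).$$

The proof is in Appendix B. Per unit of mass, a symbol of probability $x\ge1/T$ costs about $\log(Tx)$ through ordinary sampling noise, and about $\log(1/x)$ through the GT correction. These costs add up to $\log T$ for every such $x$.

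## 6. Minimax Lower Bounds

### 6.1 Reduction to Continuous Time

Consider any estimator on $\Delta_m$. Project its values onto the nonnegative vectors with sum at most one. Then average it over permutations of the labels and of the sample. Neither step increases its worst-case cumulative risk. We may therefore assume that $\|\hat M\|\le1$ and that $\hat M$ is a function of $\Phi=(\Phi_j)_{j\ge1}$. We set it to zero on the empty sample and on samples with more than $m$ distinct symbols.

Now let the symbols arrive as independent Poisson processes with rates $q_u$. Put $\Lambda=\sum_uq_u$ and $p(u)=q_u/\Lambda$. At time $t$, define
$$U_k=\sum_utq_u\mathbb 1(N_u=k)=\Lambda tM_k,\qquad\hat U_k=(N(t)-1)\hat M_k.$$
Substituting $\lambda=\Lambda t$ and using (2), we obtain for every $n\ge1$
$$\int_0^\infty\mathbb E\big[(\hat U_k-U_k)^2\mathbb 1(N(t)=n)\big]\frac{dt}{t^2}=\Lambda\left(\frac{n-1}nR_n(\hat M_k,p)+\frac{\mathbb E[M_k(X^n)^2]}n\right).\tag{8}$$
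For $k\ge1$, the error is zero when $N(t)=0$. This identity lets us use random rates that do not sum to one.

### 6.2 The Prior

Fix $0<\beta<1$ and let $T\to\infty$. Put $q_0=1/T$, $q_1=T^{-\beta}$ and
$$\nu(q)=\frac\kappa{(q+q_0)^2(1+q/q_1)^8},\qquad q>0,$$
where $\kappa$ is chosen so that $\int q\nu(q)\,dq=1$. Between the two cutoffs, $\nu$ is approximately proportional to $q^{-2}$, which corresponds to Zipf's law. Direct integration gives
$$\kappa=\frac{1+o(1)}{(1-\beta)S},\qquad\int\nu\le\kappa T,\qquad\int q^j\nu\le\kappa q_1^{j-1}\quad(2\le j\le8).\tag{9}$$

Let $\xi_0,\xi_1,\dots$ be independent with density $w(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Define $z=z(q)\in(0,\pi)$ by $\cot z=\log q$, and put
$$a(q)=\frac1{2S^2}\sum_{i\ge0}\frac{\xi_i\cos(iz)}{(1+i)^2}.$$
Then $|a|\le S^{-2}$. Given $a$, we take the rates $(q_u)$ to be the points of a Poisson process with intensity $(1+a)\nu$.

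We have $\mathbb E\Lambda=1$. Given $a$, the $j$th cumulant of $\Lambda$ is $\int q^j(1+a)\nu$. By (9), its eighth central moment is then $O(q_1^4)$. Markov's inequality and a Chernoff bound give
$$\mathbb E\Lambda^4=O(1),\quad\mathrm P(|\Lambda-1|>1/S)=O(S^8T^{-4\beta}),\quad\mathrm P(\text{more than }T/2\text{ symbols})\le e^{-cT}.\tag{10}$$

Rare events may be discarded in the integrals below. Indeed, $\|\hat U-U\|\le N(t)+\Lambda t$, and this bound has fourth moment $O(t^4)$ for $t\ge1$. For any events $E_t$ of probability at most $T^{-3}$, the Cauchy-Schwarz inequality gives
$$\int_1^{ST}\mathbb E\big[\|\hat U-U\|^2\mathbb 1(E_t)\big]\frac{dt}{t^2}=O(ST^{-1/2}).\tag{11}$$

Let $B_k(t)=\mathbb E\,\mathrm{Var}(U_k\mid\Phi)$ be the Bayes risk for $U_k$ at time $t$. The next proposition, proved in Appendix C, is the core of both lower bounds.

**Proposition 6** *Fix $0<\beta<1$ and let $T\to\infty$.*

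*(a) For every fixed $k\ge1$,*
$$\int_{T^\beta/S}^{ST}B_k(t)\frac{dt}{t^2}\ge2+\frac1k-O(S^{-2}).$$

*(b) For every fixed $0<\varepsilon<(1-\beta)/2$, uniformly in $T^{\beta+\varepsilon}\le t\le T^{1-\varepsilon}$,*
$$\sum_{k\ge1}B_k(t)\ge\frac{\beta^3-o(1)}{1-\beta}\,t.$$

### 6.3 Fixed k Analysis

Let $\mathcal K$ be a fixed finite set of positive integers, and use the prior with $T=m$. Let $\bar{\mathcal R}$ be the supremum of $\mathcal R_\infty(\hat M,p,\mathcal K)$ over $\Delta_m$. By (10) and (11), we may discard the event that there are more than $m$ symbols. Summing (8) over $n$ and $k$, and using Proposition 6(a) and $\mathbb E\Lambda=1$, we get
$$\sum_{k\in\mathcal K}\Big(2+\frac1k\Big)-O(S^{-2})\le\bar{\mathcal R}+\sum_{k\in\mathcal K}\mathbb E\Big[\Lambda\sum_{n\ge1}\frac{M_k(X^n)^2}n\Big].\tag{12}$$
An empty set of symbols contributes zero to the expectation.

By (2), each expectation on the right equals $\int_0^\infty\mathbb E[\Lambda M_k^2]\,dt/t$, with $M_k$ evaluated at time $t$. Put $G_t=\Lambda M_k=U_k/t$. Then
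$$\Lambda M_k^2\le\frac{G_t^2}{1-1/S}+G_t\mathbb 1(\Lambda<1-1/S).$$
Given the rates, the expectation of $\int G_t\,dt/t$ is $\Lambda/k$. By (10), the second term therefore contributes $o(1/S)$. For the first term,
$$\mathbb E[G_t\mid a]=\int q\pi_k(tq)(1+a)\nu\,dq\le(1+S^{-2})\frac\kappa k,$$
$$\mathrm{Var}(G_t\mid a)=\int q^2\pi_k(tq)(1+a)\nu\,dq.$$
It follows that
$$\int_0^\infty\mathbb EG_t^2\,\frac{dt}t\le(1+S^{-2})\frac\kappa{k^2}+\frac{\kappa q_1}k.$$
Each expectation in (12) is thus at most $(1+o(1))/((1-\beta)k^2\log m)$. Since $\beta>0$ is arbitrary, this matches Corollary 2. Letting $m\to\infty$ also matches the bound from Theorem 1. We have proved our first main result.

**Theorem 7** *Let $\mathcal K$ be a fixed, finite, nonempty set of positive integers. Then*
$$\mathcal R_\infty^*(\Delta,\mathcal K)=\sup_{p\in\Delta}\mathcal R_\infty(\hat M^{GT},p,\mathcal K)=\sum_{k\in\mathcal K}\Big(2+\frac1k\Big).$$
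*Moreover, as $m\to\infty$,*
$$\mathcal R_\infty^*(\Delta_m,\mathcal K)=\sum_{k\in\mathcal K}\Big(2+\frac1k\Big)-\frac{1+o(1)}{\log m}\sum_{k\in\mathcal K}\frac1{k^2},$$
*and the worst-case cumulative risk of GT over $\Delta_m$ has the same expansion.*

## 7. Simultaneous Cumulative Rates

We now let $\mathcal K=\{0,1,\dots\}$, and write $R_n$ for the risk summed over all $k$. It suffices to prove a lower bound over $\Delta_T$, for estimators of the form in Section 6.1.

Fix an integer $r\ge1$, a number $3/4<\beta<1$, and $0<\varepsilon<(1-\beta)/2$. Call the symbols of Section 6.2 *light*, and keep the notation $\Lambda$ for their total rate. Independently, draw
$$(\theta_0,\dots,\theta_r)\sim\mathrm{Dirichlet}(r,1,\dots,1),$$
and add $r$ *heavy* symbols with rates $\theta_i/\theta_0$, $1\le i\le r$. Their total rate is $W=1/\theta_0-1$.

Let $\mathcal G$ be the event that $|\Lambda-1|\le1/S$ and there are at most $T/2$ light symbols. By (10), $\mathrm P(\mathcal G^c)=o(T^{-3})$. Our prior is the law of the normalized rates given $\mathcal G$. For large $T$ it is supported in $\Delta_T$. We bound its Bayes risk on two disjoint ranges of sample sizes.

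**The range $S\le n\le T^\beta$.** Reveal the light rates and the identities of all symbols. Let $\vartheta_0$ be the total probability of the light symbols, and let $\vartheta_1,\dots,\vartheta_r$ be the heavy probabilities. The vector $\vartheta$ is proportional to $(\Lambda\theta_0,\theta_1,\dots,\theta_r)$. Its conditional density is therefore the Dirichlet density multiplied by
$$\Lambda^{-r}(\vartheta_0/\Lambda+1-\vartheta_0)^{-2r},$$
which is $1+o(1)$ uniformly on $\mathcal G$. At the cost of this factor, we may take $\vartheta$ to be exactly Dirichlet.

We can write $M=\sum_{i=0}^r\vartheta_iv_i$ with known vectors $v_i$. Here $v_0$ is the OP vector of the normalized light distribution. For $i\ge1$, $v_i$ is the unit vector at the count of heavy symbol $i$. The posterior of $\vartheta$ is Dirichlet with total parameter $n+2r$. If $\bar\vartheta$ is its mean, the posterior risk is
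$$\frac1{n+2r+1}\Big(\sum_i\bar\vartheta_i\|v_i\|^2-\Big\|\sum_i\bar\vartheta_iv_i\Big\|^2\Big).\tag{13}$$

The expected mass of $v_0$ outside coordinate zero is at most
$$n\,\mathbb E\Big[\sum_uq_u^2/\Lambda^2\,\Big|\,\mathcal G\Big]=O(n\kappa q_1)=o(1),$$
where the sum runs over the light symbols. Since $n\ge S\to\infty$, the heavy counts are distinct and nonzero with probability tending to one, and $\bar\vartheta-\vartheta\to0$ in probability. Thus the $v_i$ are asymptotically orthonormal. Uniformly in this range, the expectation of the bracket in (13) tends to $1-\mathbb E\|\vartheta\|^2=1-(r+3)/(4r+2)$. Hence
$$\mathbb E\Big[\sum_{n\le T^\beta}R_n\,\Big|\,\mathcal G\Big]\ge\Big(1-\frac{r+3}{4r+2}-o(1)\Big)\beta S.\tag{14}$$

**The range $T^\beta<n\le T$.** Fix $\theta$ and let $T^{\beta+\varepsilon}\le t\le T^{1-\varepsilon}$. The heavy counts are independent of the light rates and counts. Once they are revealed, the heavy contribution to $U$ is known. Therefore
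$$\mathbb E\Big[\sum_{k\ge1}(\hat U_k-U_k)^2\,\Big|\,\theta\Big]\ge\sum_{k\ge1}B_k(t).$$
On $\mathcal G$, the total count lies in $(T^\beta,T]$ except with probability at most $e^{-T^c}$. Bound (11) remains valid with a constant depending on $W$, so we may discard this exception together with $\mathcal G^c$.

Apply (8) with total rate $\Lambda+W\le(1+1/S)/\theta_0$, and use $\sum_kM_k^2\le1$. Proposition 6(b) gives
$$\liminf_{T\to\infty}\frac1S\,\mathbb E\Big[\sum_{T^\beta<n\le T}R_n\,\Big|\,\theta,\mathcal G\Big]\ge\theta_0\beta^3\,\frac{1-\beta-2\varepsilon}{1-\beta}-(1-\beta).\tag{15}$$

Average (15) over $\theta$, using Fatou's lemma and $\mathbb E\theta_0=1/2$, and add (14). Then let $\varepsilon\to0$, $\beta\to1$ and $r\to\infty$. The lower bound on the coefficient of $S$ tends to $3/4+1/2=5/4$.

Proposition 3 and Theorem 5 give upper bounds with coefficients $1/4$ for $k=0$ and $1$ for $k\ge1$. The minimax risk is subadditive in $\mathcal K$, so both must be tight. This proves our second main result.

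**Theorem 8** *As $T\to\infty$,*
$$\mathcal R_T^*(\Delta,\{0,1,\dots\})=\Big(\frac54+o(1)\Big)\log T,$$
$$\mathcal R_T^*(\Delta,\{0\})=\Big(\frac14+o(1)\Big)\log T,\qquad\mathcal R_T^*(\Delta,\{1,2,\dots\})=(1+o(1))\log T.$$
*The spectral hybrid (7) attains all three leading terms.*

## 8. Discussion and Conclusions

For $k\ge1$, the worst-case MSE curve of GT has infinite area, while the curve of any single distribution has area at most $2+1/k$. No estimator lowers this uniform guarantee. This includes all hybrids, and the generalized GT estimators that Painsky (2022) proposes for further study. For fixed $k$, an estimator that knows the alphabet size $m$ improves on the worst-case cumulative risk of GT by only $o(1/\log m)$.

When all OPs are estimated, the best guarantee is $(5/4+o(1))\log T$. Our lower bound places about half of the mass on a few frequent symbols, and half on symbols that become visible only near the horizon.

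These results concern sums over sample sizes, and do not improve the worst-case bounds at one prescribed $n$. The second-order term in Theorem 8, and the minimax value for a general infinite set $\mathcal K$, remain open.

## Appendix A - A Proof for Proposition 4

Since $L_{k+1}'-L_k'=-L_k$, the derivative of $e^{-y}(L_k-L_{k+1})$ is $e^{-y}L_{k+1}$. Hence
$$-e^{-y/2}d_k(y)=\int_0^ye^{-x/2}\ell_{k+1}(x)\,dx.$$
The function $e^{-x/2}\mathbb 1(x\le y)$ has squared norm $1-e^{-y}$, and its coefficient on $\ell_0$ is also $1-e^{-y}$. Parseval's identity gives
$$e^{-y}\sum_kd_k(y)^2=(1-e^{-y})-(1-e^{-y})^2,$$
which is the first claim.

For the second, we use $d_k=-ye^{-y/2}L_k^{(1)}(y)/(k+1)$, where $L_k^{(1)}$ is the generalized Laguerre polynomial. The standard estimate for Laguerre functions (Thangavelu, 1993, Lemma 1.5.3) gives
$$\sqrt{\frac y{k+1}}\,e^{-y/2}|L_k^{(1)}(y)|\le C\big((k+1)y\big)^{-1/4},\qquad0<y\le2k+2.$$
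Thus $d_k(y)^2\le C\sqrt y\,(k+1)^{-3/2}$ on this range. We integrate this bound if $Y\le2k+2$, and use $\|d_k\|^2=2$ otherwise. ∎

## Appendix B - A Proof for Theorem 5

Let $Q$ delete coordinate zero. The loss of $\Pi\tilde M$ is at most $2$, and it is at most the loss of $Q\tilde M$. Also, $\int_{2T}^\infty\mathrm P(N(t)\le T)\,dt=O(1)$. Jensen's inequality in (7) therefore gives
$$\mathcal R_T(\hat M^{sp},p,\{1,2,\dots\})\le\int_1^{2T}\mathbb E\|Q(\tilde M-M)\|^2dt+O(1).\tag{16}$$
On the right, the sample is taken at Poisson time $t$, and $\tilde M=0$ on the empty sample.

In the frequency domain, $t(\tilde M-M)$ is a sum of independent terms, one for each symbol. A symbol with mean count $\lambda$ and observed count $j$ contributes
$$\zeta_j=(j-\lambda)\ell_j-j\mathbb 1_{\Omega_t}d_{j-1},$$
where the second term is absent for $j=0$.

**Bias.** On $\Omega_t$ we have $\zeta_j=j\ell_{j-1}-\lambda\ell_j$, which has mean zero. Outside $\Omega_t$, (6) shows that the mean is $e^{-y/2}\lambda\,\partial_\lambda J(\lambda y)$. Its absolute value is at most $\lambda ye^{-y/2}$. Since the mean counts sum to $t$, the squared bias in (16) is at most
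$$b(t)=\int_{\Omega_t^c}y^2e^{-y}dy,\qquad\text{and}\qquad\int_0^\infty b(t)\,dt=\int_0^\infty\frac{y^2\,dy}{(1+y)^4}=\frac13.$$

**Variance.** A symbol of probability $x>0$ contributes at most $xV(x)$ to (16), where
$$V(x)=\int_x^{2Tx}\sum_j\pi_j(\lambda)\|Q\zeta_j\|^2\frac{d\lambda}{\lambda^2},\qquad t=\lambda/x.$$
It suffices to prove $V(x)\le S+O(\sqrt S)$ uniformly in $x$.

We have $Q\zeta_0=0$. Since $\zeta_1=\ell_0-\lambda\ell_1-ye^{-y/2}\mathbb 1_{\Omega_t^c}$, we have $\|Q\zeta_1\|^2\le2\lambda^2+2b(t)$. The term $j=1$ thus contributes at most $2+2\int_1^\infty b(t)\,dt/t\le3$.

For $j\ge2$ we drop $Q$ and expand:
$$\|\zeta_j\|^2=(j-\lambda)^2+j^2\int_{\Omega_t}d_{j-1}^2-2j(j-\lambda)\int_{\Omega_t}\ell_jd_{j-1}.\tag{17}$$
All frequencies in these integrals are at most some $Y=S+O(\log S)$. For a given $y$, the condition $y\in\Omega_t$ is equivalent to $\lambda\ge\lambda_y=xe^y(1+y)^{-4}$. We bound the three terms of (17) in turn.

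*First term.* We have $\sum_{j\ge2}\pi_j(\lambda)(j-\lambda)^2\le\min\{\lambda,C\lambda^2\}$. Its contribution is at most $\log_+(Tx)+O(1)$.

*Second term.* Here $j^2\pi_j/\lambda^2=(1+1/(j-1))\pi_{j-2}$. By Proposition 4, the indices $j>S^2$ contribute $O(Y^{3/2}/S)=O(\sqrt S)$. For $j\le S^2$, the part with the factor $1/(j-1)$ contributes $O(\log S)$. For the same indices, Markov's inequality gives
$$\int_{\lambda_y}^\infty\pi_{j-2}(\lambda)\,d\lambda\le\min\{1,S^2/\lambda_y\}.$$
Since $\sum_jd_j(y)^2\le1$, what remains is at most
$$\int_0^Y\min\{1,S^2/\lambda_y\}\,dy\le\min\{S,\log(1/x)\}+O(\log S).$$

*Third term.* We have
$$\frac{j(j-\lambda)\pi_j}{\lambda^2}=\pi_{j-1}'+\frac{\pi_{j-2}}{j-1}.$$
Its integral over any interval is $O(j^{-1/2})$. We integrate in $\lambda$ first, and then apply Cauchy-Schwarz in $y$ and Proposition 4. The contribution is at most
$$C\sum_{j\ge2}j^{-1/2}\min\{1,(Y/j)^{3/4}\}=O(\sqrt S).$$

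Finally, $\log_+(Tx)+\min\{S,\log(1/x)\}=S$, which completes the proof. ∎

## Appendix C - A Proof for Proposition 6

Throughout, $T$ is large, $T^\beta/S\le t\le ST$ and $1\le k\le S^2$. Constants may depend on $\beta$ and $\varepsilon$. They may depend on $k$ only in Step 3.

In the variable $\lambda=tq$, the unperturbed intensity is
$$\nu_t(\lambda)=\frac{\kappa t}{(\lambda+tq_0)^2(1+\lambda/(tq_1))^8}.$$
For $j\ge1$, put $F_j=\int\pi_j\nu_t$ and $F_j^a=\int\pi_j(1+a)\nu_t$, where $a$ is evaluated at $\lambda/t$. Then $|F_j^a/F_j-1|\le S^{-2}$.

The function $t/\nu_t$ is a polynomial of degree ten with positive coefficients at most $S^C$. Jensen's inequality for the probability density $\pi_j$, and the bound $\pi_j(\lambda)\le\lambda$, give
$$tS^{-C}j^{-10}\le F_j\le t.\tag{18}$$

**Step 1: An information inequality.** Given $a$, the symbols with different counts form independent Poisson processes. In particular, the $\Phi_j$ are independent Poisson variables with means $F_j^a$. Given also $\Phi$, the mean counts of the symbols seen $k$ times are independent, with density $\pi_k(1+a)\nu_t/F_k^a$. Thus
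$$V_k:=\mathbb E[U_k\mid a,\Phi]=(k+1)\Phi_k\frac{F_{k+1}^a}{F_k^a}.$$
Given $a$, the expectation of $\mathrm{Var}(U_k\mid a,\Phi)$ is $\min_s\int(\lambda-s)^2\pi_k(1+a)\nu_t$. The law of total variance and $1+a\ge1-S^{-2}$ yield
$$B_k(t)\ge(1-S^{-2})\left(\int\lambda^2\pi_k\nu_t-\frac{(k+1)^2F_{k+1}^2}{F_k}\right)+\mathbb E\,\mathrm{Var}(V_k\mid\Phi).\tag{19}$$
Both terms are nonnegative.

Let $h=\sum_{i\ge0}h_i\cos(iz)$, first with finitely many terms. Put
$$\gamma_i=2S^2(1+i)^2h_i,\qquad f_j=\int\pi_jh\nu_t.$$
The derivative $\partial=\sum_i\gamma_i\partial/\partial\xi_i$ satisfies $\partial a=h$ and $\partial F_j^a=f_j$. The joint score in this direction is
$$\sigma=\sum_{j\ge1}f_j\Big(\frac{\Phi_j}{F_j^a}-1\Big)+\sum_i\gamma_i\frac{w'(\xi_i)}{w(\xi_i)}.$$
Its two parts are uncorrelated, and $w$ has Fisher information $\pi^2$. Hence
$$\mathbb E\sigma^2=\mathbb E\sum_{j\ge1}\frac{f_j^2}{F_j^a}+I(h),\qquad I(h)=\pi^2\sum_i\gamma_i^2.$$
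Since $w(\pm1)=0$, integration by parts for each value of $\Phi$ gives
$$\mathbb E\big[(\mathbb E[V_k\mid\Phi]-V_k)\sigma\big]=\mathbb E[\partial V_k]=(k+1)(f_{k+1}-\rho_kf_k),$$
where $\rho_k=\mathbb E[F_{k+1}^a/F_k^a]=(1+O(S^{-2}))F_{k+1}/F_k$. By Cauchy-Schwarz,
$$\mathbb E\,\mathrm{Var}(V_k\mid\Phi)\ge\frac{(k+1)^2(f_{k+1}-\rho_kf_k)^2}{(1-S^{-2})^{-1}\sum_{j\ge1}f_j^2/F_j+I(h)}.\tag{20}$$
This extends to every $h$ with $I(h)<\infty$. Indeed, its cosine series converges uniformly, and $\sum_jf_j^2/F_j\le\int h^2\nu_t$, where $\nu_t$ has finite mass.

**Step 2: The direction.** Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one on $[0,\beta^3]$ and to zero on $[\beta^2,\infty)$. Put $\chi(y)=\chi_0(y/S)$, and define
$$f=\chi d_k,\qquad g=e^{y/2}f,\qquad\mu(\lambda)=\int_0^\infty g(y)J(\lambda y)\,dy,\qquad h=\frac\mu{\nu_t}.$$
By (6), $f_j=\int\pi_j\mu=\langle f,\ell_j\rangle$. Integration by parts in (5) then gives
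$$\sum_{j\ge1}j^{2b}f_j^2=\|\mathcal L^bf\|^2\qquad(b=1,2,\dots).\tag{21}$$

We show that $I(h)$ is negligible. From $L_j'=-\sum_{i<j}L_i$ and $|\ell_i|\le1$, the $b$th derivative of $L_j$ is at most $j^be^{y/2}$ in absolute value. Since $k\le S^2$, every derivative of fixed order of $f$ is bounded by $S^C$. Every such derivative of $g$ is bounded by $S^CT^{\beta^2/2}$. Both functions are supported in $[0,S]$.

The operator $\mathcal Dg=-(yg')'$ maps $y\mapsto J(\lambda y)$ to $\lambda J(\lambda y)$. Integrating by parts, with no boundary terms, we obtain
$$\lambda^b\mu(\lambda)=\int_0^\infty(\mathcal D^bg)(y)J(\lambda y)\,dy.$$
We differentiate this identity and use the boundedness of the derivatives of $J$. For each fixed $b$ and $i=0,1,2$, this gives $|\lambda^b\mu^{(i)}(\lambda)|\le S^CT^{\beta^2/2}$. Multiplying by the polynomial $1/\nu_t$ yields
$$|h|\le\frac{S^CT^{\beta^2/2}}t,\qquad|(\lambda\partial_\lambda)^ih|\le\frac{S^CT^{\beta^2/2}}t\min\{\lambda,1/\lambda\}\quad(i=1,2).$$

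Now $\partial_z=-(1+\log^2q)\lambda\partial_\lambda$ and $|\log q|\le|\log\lambda|+2S$. Hence $\partial_zh$ vanishes at both ends of $(0,\pi)$, and $|\partial_z^2h|\le S^CT^{\beta^2/2}/t$. Parseval's identity for the cosine series gives
$$I(h)\le\frac{S^CT^{\beta^2}}{t^2}\le\frac{T^{-c}}t.\tag{22}$$
The last step uses $t\ge T^\beta/S$ and $\beta^2<\beta$. The direction $h$ depends on $t$ and $k$, while the prior does not.

**Step 3: Proof of (a).** Let $k$ be fixed. Then $d_k$ is a fixed polynomial times $e^{-y/2}$, and $f-d_k$ vanishes on $[0,\beta^3S]$. Thus $\|\mathcal L^5(f-d_k)\|^2\le T^{-c}$. As in (21),
$$\sum_{j\ge1}j^{10}\big(f_j-\mathbb 1(j=k+1)+\mathbb 1(j=k)\big)^2\le T^{-c}.$$
By (18) and (22), the denominator of (20) is $(1+O(S^{-2}))(1/F_k+1/F_{k+1})$. Its numerator is $(1+O(S^{-2}))(k+1)^2(1+F_{k+1}/F_k)^2$. Their ratio is
$$(1+O(S^{-2}))(k+1)^2\Big(F_{k+1}+\frac{F_{k+1}^2}{F_k}\Big).$$
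Substituting in (19), with $\psi_k$ as in (3), gives
$$\frac{B_k(t)}{t^2}\ge(1-O(S^{-2}))\int_0^\infty q^2\psi_k(tq)\nu(q)\,dq.$$
The last integral, integrated over all $t>0$, equals $(2+1/k)\int q\nu=2+1/k$.

It remains to bound the omitted times. We have $\psi_k(\lambda)\le Ce^{-\lambda/2}$. The times $t<T^\beta/S$ and $t>ST$ therefore contribute at most
$$\frac C{Sq_1}\int q^2\nu\,dq+\frac{C\kappa}{q_0^2}\int_0^\infty qe^{-Sq/(2q_0)}dq=O(\kappa/S)=O(S^{-2}).$$
This proves (a).

**Step 4: Proof of (b).** Now $tq_0$ and $1/(tq_1)$ are both at most $T^{-\varepsilon}$. For $j\ge2$, let $\Gamma$ have density $\pi_{j-2}$. Then
$$F_j=\frac{\kappa t}{j(j-1)}\,\mathbb E\Big[\Big(1+\frac{tq_0}\Gamma\Big)^{-2}\Big(1+\frac\Gamma{tq_1}\Big)^{-8}\Big].$$
We have $\mathbb E\Gamma^{-1/2}\le\sqrt\pi$ and $\mathbb E\Gamma=j-1$. So the expectation is $1-O(T^{-\varepsilon/2})$ for $2\le j\le T^{\varepsilon/2}$. Also $F_1\ge\kappa t$ for large $T$, since $\int_0^1e^{-\lambda}d\lambda/\lambda$ diverges.

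By (18) and (21), the indices $j>T^{\varepsilon/2}$ contribute at most
$$S^CT^{-\varepsilon}\|\mathcal L^6f\|^2/t\le T^{-c}/t$$
to $\sum_jf_j^2/F_j$. The denominator of (20) is therefore at most
$$\frac{(1+O(S^{-2}))\|\mathcal Lf\|^2+T^{-c}}{\kappa t}.\tag{23}$$

For $2\le k\le S^2$, put
$$A_k=\int\chi d_k^2,\qquad e_k=\frac1k+\frac1{\sqrt{kS}}.$$
Then $\|f\|^2\le A_k\le2$ and $f_{k+1}-f_k=A_k$. By (5),
$$\mathcal Lf=kf+\chi\ell_{k+1}-(y\chi')'d_k-2y\chi'd_k'.$$
Equation (5) also gives $\int y(\ell_j')^2\le j+1/2$. Since $|\sqrt y\chi'|\le C/\sqrt S$ and $|(y\chi')'|\le C/S$, we obtain
$$\|\mathcal Lf\|\le k\big(\sqrt{A_k}+Ce_k\big).$$
Thus (23) is at most $k^2(A_k+Ce_k)/(\kappa t)$.

Our estimate of $F_j$ gives $\rho_k=1+O(1/k)$, so $f_{k+1}-\rho_kf_k=A_k+O(1/k)$. We apply $x^2/y\ge2x-y$, valid for $y>0$, in (20). Together with (19), this gives
$$B_k(t)\ge\kappa t(A_k-Ce_k).$$

Finally, $\sum_{2\le k\le S^2}e_k=O(\sqrt S)$, and Proposition 4 gives
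$$\sum_{2\le k\le S^2}A_k\ge\int\chi(y)(1-e^{-y})\,dy-4-\sum_{k>S^2}\int_0^Sd_k^2\ge\beta^3S-O(\sqrt S).$$
Since $\kappa S\to1/(1-\beta)$, part (b) follows. ∎
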